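# The number of generalized moments needed for efficient estimation in mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many moment functions, fixed in advance, the method of moments needs in order to lose at most $\epsilon$ of the Fisher information uniformly over a mixture model. For continuous exponential families with regular, light tails and a compact convex mixing region in $R^d$, the answer is asymptotically an explicit volume. For normal location mixtures over an interval of $L$ standard deviations, the smallest worst-case loss with $r$ moments is $\exp\{-(1/2+o(1))(3\pi^2r/L)^{2/3}\}$, although $r$ moments approximate the model with error $\exp\{-(1+o(1))r\log r\}$. In this model, the power moments and the eigenfunction moments of Huang and Marriott both have worst-case loss at least $\exp\{-(2\pi/L+o(1))\sqrt r\}$, so neither is optimal. For Poisson mixtures with bounded means, the optimal loss and the approximation error agree on the logarithmic scale.

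**Keywords** Generalized method of moments · Fisher information · Mixture models · Kolmogorov width · Difference body

## 1 Introduction

Mixture models are often fitted by matching moments; see McLachlan and Peel (2000) for background. The models studied here are

$$f_Q(x):=\int_K f(x;\theta)\,\mathrm dQ(\theta),\qquad x\in\mathcal S\subseteq R^d,$$

where $f(x;\theta)$ is an exponential family and $Q$ is a probability measure on a known compact set $K$.

**Example 1** The components are Poisson distributions with mean in $[a,b]$, where $0\le a<b$.

**Example 2** The components are normal distributions with mean in $K$ and a known covariance matrix, rescaled to the identity. When $d=1$ we write $K=[a,b]$ and $L=b-a$.

**Example 3** The components are gamma distributions with known shape and with rate in $[a,b]$, where $0<a<b$.

Huang and Marriott (2016) showed that a few generalized moments of $Q$ describe the first two models very accurately. Their moments are induced either by power functions or by the eigenfunctions of an integral operator, and Huang (2015) built estimators on them. In their closing discussion, Huang and Marriott suggested that the accuracy of the approximation is related to the efficiency of the method of moments, and left the relation open.

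It is known that moment estimators are efficient when the score lies in the closed span of the moment functions; see Carrasco and Florens (2014). Balanov et al. (2026) bound the loss of power moments in Gaussian latent variable models as the signal-to-noise ratio tends to zero. Zhang (2026) shows that polylogarithmically many sample moments suffice to nearly maximize a mixture likelihood. These results do not give a quantitative lower bound over all choices of moment functions. We prove such a bound and attain it.

Firstly, we identify the approximation error of Huang and Marriott with the information loss at one mixing distribution. For Poisson mixtures, a loss of the same logarithmic order can be achieved at all mixing distributions at once.

Secondly, for continuous families satisfying a tail condition, we show that a uniform loss of $e^{-E}$ requires, and is achieved with, $N((1+o(1))E)$ moments, where

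$$N(E):=\frac{\operatorname{vol}(K-K)}{(2\pi)^{2d}}\int_{\mathcal S}\Big(E+\log\max_{\theta\in K}f(x;\theta)\Big)_+^d\,\mathrm dx\tag{1}$$

and $K$ is a convex set of natural parameters. This is the main result. For normal mixtures, $N(E)$ has order $E^{3d/2}$.

Lastly, for univariate normal mixtures, we show that both systems of Huang and Marriott need at least order $E^2$ moments. We also show that any fixed worst-case efficiency for the proportion of two components at distance $L$ takes order $L^2$ moments, while $O(L)$ suffice for a fixed approximation error.

The proofs borrow from approximation theory. Optimal approximation of weighted analytic functions on a strip was studied by Sugihara (2003) and Tanaka et al. (2017), and widths on compact sets in several variables by Bandtlow and Nivoche (2022). Localized exponentials are used to bound widths on strips in the preprint arXiv:2612.45074. Building plane waves from sigmoids, and bounding a dimension through an orthonormal set, are ideas of Barron (1993). Zhang (2026) uses the analytic continuation of mixture likelihoods. What makes our bounds meet is that two-component mixtures generate plane waves at exactly the cost allowed by the common domain of analyticity of all scores.

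Section 2 defines the loss and links it to approximation. Section 3 states the main theorem, and Sect. 4 treats normal mixtures on an interval. Section 5 discusses consequences and limitations.

## 2 Information in moments

Write $\|\cdot\|_Q$ and $\operatorname{dist}_Q$ for the norm and distance of $L^2(f_Q)$.

**Definition 1** A *moment system of size $r$* is a space $V=\operatorname{span}\{1,g_1,\dots,g_r\}$ of real measurable functions with $\sup_{\theta\in K}\mathbb E_\theta\, g_i(X)^2<\infty$.

Consider a one-parameter submodel through $Q$ with score $s$ and information $I=\|s\|_Q^2$. Let $\boldsymbol g=(g_1,\dots,g_r)^{\mathrm T}$. The optimally weighted estimator based on the sample mean of $\boldsymbol g$ has asymptotic variance $1/I_V$, where

$$I_V=\operatorname{Cov}(s,\boldsymbol g)\operatorname{Var}(\boldsymbol g)^{-}\operatorname{Cov}(\boldsymbol g,s)=I-\operatorname{dist}_Q^2(s,V);$$

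see Hansen (1982). We measure the loss $I-I_V$ in two ways.

In the non-parametric model, the path $\mathrm dQ_t=(1+tv)\mathrm dQ$, with $v$ bounded and centred, has score

$$T_Qv(x):=\frac{\int v(\theta)f(x;\theta)\,\mathrm dQ(\theta)}{f_Q(x)}.$$

Its information would be $\int v^2\mathrm dQ$ if $\theta$ were observed.

**Definition 2** The *non-parametric loss* of $V$ at $Q$ is

$$\Lambda(V,Q):=\sup\Big\{\operatorname{dist}_Q^2(T_Qv,V):\textstyle\int v^2\mathrm dQ\le1\Big\}.$$

The least size of a system with $\Lambda(V,Q)\le\epsilon$ for all $Q$ is denoted by $r_{\mathrm{NP}}(\epsilon)$.

**Definition 3** If $Q$ has finite support, the *efficiency* of $V$ at $Q$ is the infimum of $I_V/I$ over all nonzero linear combinations of the scores for the mixing proportions and the support points. The least size of a system with efficiency at least $1-\epsilon$ at every $Q$ with at most $k$ support points is denoted by $r_k(\epsilon)$.

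### 2.1 The link to the approximation error

Take Example 1, or Example 2 with $d=1$, and let $Q_0$ be uniform on $[a,b]$. The integral operator of Huang and Marriott (2016, Sect. 3.1) has kernel

$$\{f_{Q_0}(x)f_{Q_0}(y)\}^{-1/2}\int_a^bf(x;\theta)f(y;\theta)\,\mathrm d\theta .$$

Conjugation by $f_{Q_0}^{1/2}$ turns it into $(b-a)T_{Q_0}T_{Q_0}^*$, a multiple of the Gibbs sampling operator studied by Diaconis et al. (2008). Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues and $\gamma_0\equiv1,\gamma_1,\dots$ the eigenfunctions in $L^2(f_{Q_0})$. The eigenfunction moments are the expectations of the $\gamma_i$.

Put $\Gamma_r:=\operatorname{span}\{\gamma_0,\dots,\gamma_r\}$. When $\mathrm dQ=v\,\mathrm dQ_0$, the truncation error of Huang and Marriott is exactly $\operatorname{dist}^2_{Q_0}(T_{Q_0}v,\Gamma_r)$. The singular value decomposition gives

$$\mathcal E_r:=\frac{\lambda_{r+1}}{b-a}=\Lambda(\Gamma_r,Q_0)=\min_V\Lambda(V,Q_0),$$

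where $V$ ranges over systems of size $r$. We call $\mathcal E_r$ the *approximation error*. It follows that

$$\mathcal E_r\le\sup_Q\inf_V\Lambda(V,Q)\le\inf_V\sup_Q\Lambda(V,Q).\tag{2}$$

Since $Q$ is unknown when the moments are chosen, the last term is the one relevant to estimation.

**Proposition 1** *In Example 1, all three terms of (2) are $\exp\{-(1+o(1))r\log r\}$, and the indicators of $0,\dots,r-1$ attain this rate uniformly in $Q$. In Example 2 with $d=1$, the first two terms are $\exp\{-(1+o(1))r\log r\}$.*

*Proof* See the Appendix.

For normal mixtures the third term is far larger, as the next section shows.

## 3 The optimal number of moments

Let $f(x;\theta)=h(x)\exp\{\theta^{\mathrm T}x-A(\theta)\}$. Assume that $K$ is compact and convex, has non-empty interior, and lies in the interior of the natural parameter space. Define

$$\omega(x):=\max_{\theta\in K}f(x;\theta),\qquad w(x):=-\log\omega(x).$$

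The *difference body* $D:=K-K$ is the unit ball of a norm $\|\cdot\|_D$.

**Definition 4** The family has *regular tails* if the following hold.

1. The densities are with respect to Lebesgue measure on $\mathcal S=R^d$, or on $\mathcal S=(0,\infty)$ with $d=1$, and $h$ is positive and continuous on $\mathcal S$.
2. As $|x|\to\infty$ in $\mathcal S$, we have $\liminf w(x)/|x|>0$ and $\sup_{|y|\le1}|w(x+y)-w(x)|=o(w(x))$.

The tails are *light* if also $w(x)/|x|\to\infty$.

The function in (1) is a volume in the space of positions and frequencies:

$$N(E)=(2\pi)^{-d}\operatorname{vol}\{(x,\xi)\in\mathcal S\times R^d:\ w(x)+2\pi\|\xi\|_D\le E\}.$$

**Theorem 1** *Suppose that the family has regular tails. Let $r(\cdot)$ be either*

1. *$r_{\mathrm{NP}}$, where $d=1$ or the tails are light; or*
2. *$r_k$ for a fixed $k\ge2$, where the tails are light.*

*Then, for each $\eta\in(0,1)$ and all sufficiently small $\epsilon=e^{-E}$,*

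$$N((1-\eta)E)\le r(\epsilon)\le N((1+\eta)E).\tag{3}$$

*With light tails and any fixed $\alpha>0$, the lower bound remains valid when efficiency $1-\epsilon$ is required only for the proportion $p\in[\epsilon^\alpha,1-\epsilon^\alpha]$ in each mixture of two known components from $K$.*

*Proof* See the Appendix.

The upper bound is attained by sines and cosines restricted to cubes. Near $x$, one keeps the frequencies with $2\pi\|\xi\|_D$ up to about $E-w(x)$. When $d=1$, the lower bound uses only the two end points of $K$. Thus a model with a single unknown proportion is asymptotically as demanding as the full non-parametric model.

**Example 2 (continued)** Here $w(x)=\operatorname{dist}(x,K)^2/2+\text{const}$, so the tails are regular and light. Evaluating (1) by a beta integral gives, for each fixed $k\ge2$,

$$r_{\mathrm{NP}}(\epsilon)\sim r_k(\epsilon)\sim\frac{d!\,\operatorname{vol}(K-K)}{\Gamma(3d/2+1)}\left(\frac{\log(1/\epsilon)}{2\pi}\right)^{3d/2}.$$

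For $d=1$ this equals $L\{2\log(1/\epsilon)\}^{3/2}/(3\pi^2)$. Equivalently, over systems of size $r$,

$$\inf_V\sup_Q\Lambda(V,Q)=\exp\Big\{-\big(\tfrac12+o(1)\big)\big(3\pi^2r/L\big)^{2/3}\Big\}.$$

**Example 3 (continued)** The tails are regular with $w(x)\sim ax$. For every shape parameter,

$$r_{\mathrm{NP}}(\epsilon)\sim\frac{b-a}{4\pi^2a}\log^2(1/\epsilon).$$

## 4 Normal mixtures on an interval

This section concerns Example 2 with $d=1$. Let $Q_p$ put masses $1-p$ and $p$ on $a$ and $b$. Write $I(p)$ and $I_V(p)$ for the full and the retained information about $p$.

### 4.1 The power moments and the eigenfunction moments

Estimating the power moments of $Q$ amounts to taking $V$ to be a space of polynomials. Both systems of Huang and Marriott miss the optimal rate already at one fixed mixture.

**Theorem 2** *Fix $L>0$ and $p\in(0,1)$. Let $V_r$ be either the polynomials of degree at most $r$ or the space $\Gamma_r$. Then, as $r\to\infty$,*

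$$I(p)-I_{V_r}(p)\ge\exp\{-(2\pi/L+o(1))\sqrt r\}.$$

*Proof* See the Appendix.

For polynomials, this is the rate suggested by the theory of Hermite series in a strip; see Hille (1940). The theorem shows that the eigenfunctions, though exactly optimal at $Q_0$, meet the same obstruction. The results so far are collected below.

| Goal, at level $e^{-E}$ | Number of moments, to first order |
|---|---|
| Approximation error | $E/\log E$ |
| Uniform loss, best moment functions | $2\sqrt2\,LE^{3/2}/(3\pi^2)$ |
| Uniform loss, power or eigenfunction moments | at least $L^2E^2/(4\pi^2)$ |

### 4.2 Well separated components

Approximation and efficiency also differ at a fixed accuracy. The trace of $T_{Q_0}T_{Q_0}^*$ is

$$\iint\frac{f(x;\theta)^2}{f_{Q_0}(x)}\,\mathrm dQ_0(\theta)\,\mathrm dx\le\int\omega(x)\,\mathrm dx=1+\frac L{\sqrt{2\pi}},$$

and its largest eigenvalue is one. Hence $\mathcal E_r\le L/\{\sqrt{2\pi}(r+1)\}$.

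**Theorem 3** *There is an absolute constant $C$ such that, for all $L\ge1$ and every system $V$ of size $r$,*

$$\inf_{0<p<1}\frac{I_V(p)}{I(p)}\le C\exp\Big\{-\frac{L^2}{16(r+2)}\Big\}.$$

*Conversely, for each $\epsilon>0$ there is $C_\epsilon$ such that, for all $L\ge1$, the indicators of at most $C_\epsilon L^2$ intervals give $I_V(p)\ge(1-\epsilon)I(p)$ for all $p$.*

*Proof* See the Appendix.

So, when $L\ll r\ll L^2$, the approximation error tends to zero, and so does the worst-case efficiency of every moment system. The proportions that show this are exponentially small in $L^2$.

## 5 Discussion and conclusion

The approximation error measures the information lost at one mixing distribution. It predicts the best uniform loss for Poisson mixtures, but not for normal mixtures.

*The links to empirical Bayes* The coordinates of the posterior mean have the form $T_Qv$ with $v$ bounded. For a two-point prior they are affine in the posterior probability. With light tails, approximating them gives inequality (10) of the Appendix, which is all that the lower bound needs. Hence, for regular light tails, (3) also describes the least dimension of a linear space containing, for every prior on $K$ and each coordinate of $\theta$, a rule with quadratic regret at most $\epsilon$.

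*The links to the non-parametric MLE* With $\epsilon=1/n$ and $d=1$, Examples 2 and 3 give the orders $(\log n)^{3/2}$ and $(\log n)^2$. The same orders arise from the upper bound of Zhang (2026, Theorem 2.1) for compressing a sample of size $n$. The criterion there is a likelihood gap, so Theorem 1 is not a lower bound for that problem.

*Limitations* The results concern asymptotic variances with moment functions fixed in advance. They do not restrict methods that choose the functions after a pilot estimate. We have not determined the optimal size when the proportions are bounded below by a constant, nor $r_k$ for exponential tails.

## Appendix A

Positive constants $c,C$ may change between lines. Write $F_Q(z):=\int e^{\theta^{\mathrm T}z-A(\theta)}\mathrm dQ(\theta)$, so that $f_Q=hF_Q$. Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials, with $\int\mathrm{He}_j^2\varphi=j!$. Let $\sigma(u):=1/(1+e^{-u})$.

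### A.1 Proof of Proposition 1

Let $q=\sum_{j\le r}q_j\theta^j$ have norm one in $L^2(Q_0)$, where $r\ge1$, and put $m_j=\int\theta^jq\,\mathrm dQ_0$. The coefficients of the orthonormal Legendre polynomials on $[a,b]$ grow at most geometrically, so $\sum q_j^2\le C^r$. Since $\sum q_jm_j=1$,

$$\sum_{j\le r}m_j^2\ge C^{-r}.\tag{4}$$

*Poisson components.* Take $v=e^\theta q$. As $f_{Q_0}(j)\le b^j/j!$,

$$\|T_{Q_0}v\|_{Q_0}^2=\sum_j\frac{m_j^2}{j!^2f_{Q_0}(j)}\ge\frac{c^r}{r!}.$$

The max–min principle gives $\lambda_r\ge c^r/r!$. Conversely, let $V$ be spanned by $1$ and the stated indicators. Since $(T_Qv)^2\le T_Q(v^2)$, we have $\Lambda(V,Q)\le\sup_\theta\Pr_\theta(X\ge r)\le b^r/r!$ for all $Q$. Now use (2).

*Normal components.* For $v\in L^2(Q)$ we have $T_Qv=U_v/F_Q$, where

$$U_v(z):=\int v(\theta)e^{\theta z-\theta^2/2}\mathrm dQ(\theta)=\sum_j\frac{\mathrm{He}_j(z)}{j!}\int\theta^jv\,\mathrm dQ.\tag{5}$$

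Take $Q=Q_0$ and $v=q$. Both $|U_q(x)|$ and $F_{Q_0}(x)$ are at most $e^{C|x|}$. For $0<\delta<1$, (4) and Hölder's inequality give

$$\frac{C^{-r}}{r!}\le\int U_q^2\varphi\le C_\delta\Big(\int\frac{U_q^2\varphi}{F_{Q_0}}\Big)^{1-\delta}=C_\delta\|T_{Q_0}q\|_{Q_0}^{2(1-\delta)}.$$

As $\delta$ is arbitrary, $\lambda_r\ge\exp\{-(1+o(1))r\log r\}$.

The upper bound follows the moment comparison argument of Wu and Yang (2020). Given $Q$, translate so that its mean is zero. Then $|\theta|\le L$, and $F_Q\ge e^{-L^2/2}$ by Jensen's inequality. For $V=\operatorname{span}\{1,\mathrm{He}_j/F_Q:j<r\}$, (5) gives

$$\Lambda(V,Q)\le e^{L^2/2}\sum_{j\ge r}L^{2j}/j!.$$

Together with (2), this completes the proof. □

### A.2 Scores and windows

Fix $\delta\in(0,1/4)$. In Sects. A.2–A.4, constants may depend on $\delta$, $k$, $K$ and the family. All estimates are uniform in $Q$, the score, the cube and the frequency, as $E\to\infty$. Put

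$$Y:=\{y:\beta^{\mathrm T}y\le(1-\delta)\pi\text{ for all }\beta\in D\},\qquad y_0:=\pi\max_{|\xi|=1}\|\xi\|_D.$$

By duality, $\max_{y\in Y}\xi^{\mathrm T}y=(1-\delta)\pi\|\xi\|_D$. In particular, $|y|\le y_0$ on $Y$.

**Lemma 1** *Let $s$ be either $T_Qv$ with $\int v^2\mathrm dQ\le1$, or a score from Definition 3 with $\|s\|_Q=1$ and at most $k$ support points. Then $s$ extends holomorphically to a neighbourhood of $R^d+iY$, and*

$$|s(u+iy)|\le Ce^{C|u-x|}S(x),\qquad S(x)^2:=e^{\kappa|x|}\omega(x)/f_Q(x),$$

*for $x\in\mathcal S$, $u\in R^d$ and $y\in Y$. Here $\kappa=0$ in the first case, and $\kappa$ is a constant in the second.*

*Proof* The phases $\theta^{\mathrm T}y$, $\theta\in K$, lie in an interval of length at most $(1-\delta)\pi$. Therefore

$$|F_Q(u+iy)|\ge\cos\{(1-\delta)\pi/2\}\,F_Q(u).$$

In the first case, the Cauchy–Schwarz inequality now gives

$$|s(u+iy)|^2\le C\max_{\theta\in K}e^{\theta^{\mathrm T}u-A(\theta)}/F_Q(u).$$

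Replacing $u$ by $x$ changes the right side by a factor of at most $e^{C|u-x|}$.

In the second case, $s=U/F_Q$ with $U(z)=\sum_j(c_j+\boldsymbol c_j^{\mathrm T}z)e^{\theta_j^{\mathrm T}z}$. In coordinate $l$, the function $U$ solves $\prod_j(\partial_l-\theta_{jl})^2U=0$. This equation is monic, has order at most $2k$, and has coefficients in a compact set. By the companion matrix formula, any solution in one variable is bounded by $Ce^{C|z|}$ times the norm of its initial data at $0$. By compactness, that norm is at most $C$ times the $L^2[1,2]$ norm of the solution. Applying this to each coordinate in turn gives

$$|U(z)|\le Ce^{C|z|}\|U\|_{L^2([1,2]^d)}\le Ce^{C|z|},$$

since $\int U^2h/F_Q=1$ and $h/F_Q\ge c$ on $[1,2]^d$. The claim follows from $F_Q(u)\ge ce^{-C|u|}$ and $f_Q\le\omega$. □

*Windows.* Choose $\Delta$ with $2y_0^2/\Delta^2\le\delta$. Then choose $\ell$ so that $P:=\ell+2\Delta$ satisfies $\ell\ge(1-\delta)P$. For a cube $B$ of side $\ell$, let $B^+$ be the concentric cube of side $P$.

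Let $Z$ be a centred normal vector whose coordinates are independent with variance $\tau^2:=\Delta^2/(4E)$. Define $\chi_B(x):=\Pr(x-Z\in B^+)$. This function extends to an entire function, and for $y\in Y$,

$$\Pr(|Z|_\infty\ge\Delta)\le2de^{-2E},\quad|\chi_B(u+iy)|\le e^{\delta E}\chi_B(u),\quad|\hat\chi_B(\zeta)|\le P^de^{-\tau^2|\zeta|^2/2}.\tag{6}$$

*Tiles.* We shall tile $\mathcal S$ by cubes of a fixed side. If $\mathcal S=(0,\infty)$, the tile adjacent to $0$ is called *exceptional*. By Definition 4, $w$ is bounded below on the union of the other tiles. On those that meet $\{w\le E\}$, its oscillation is uniformly $o(E)$. These tiles lie in $|x|\le CE$, and in $|x|\le o(E)$ when the tails are light.

*Counting.* For fixed $t>0$, the number of points of $t\mathbb Z^d$ in $\rho D$ lies between

$$t^{-d}\operatorname{vol}(D)(\rho-C)_+^d\quad\text{and}\quad t^{-d}\operatorname{vol}(D)(\rho+C)^d.$$

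The set $K$ lies in a polytope whose vertices are natural parameters, so $\int\omega<\infty$. Hence $N$ is finite. It is also convex, and $N(E)/E^d\to\infty$ by Fatou's lemma. Consequently

$$N(tE)\ge(t-o(1))N(E)\quad\text{for each fixed }t>1.\tag{7}$$

### A.3 Proof of Theorem 1: the upper bound

Tile $\mathcal S$ by cubes $B$ of side $\ell$. Put $w_B=\inf_Bw$, except that $w_B=0$ on an exceptional tile. In all cases $\int_B\omega\le Ce^{-w_B}$. Keep the cubes with $w_B\le E$. Let $V$ be spanned by $1$ and the real and imaginary parts of

$$1_B(x)e^{i\xi^{\mathrm T}x},\qquad\xi\in\frac{2\pi}P\mathbb Z^d,\quad\|\xi\|_D\le\rho_B:=\frac{E-w_B}{2\pi(1-\delta)}.$$

Each frequency set is symmetric, so it contributes one real dimension per frequency. By the counting and oscillation bounds, $V$ has size at most

$$(1-\delta)^{-2d}N((1+\delta)E)+O(E^d).\tag{8}$$

Let $s$ be as in Lemma 1. For a kept cube $B$, define the smooth periodic function

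$$\tilde s(x):=\sum_{m\in\mathbb Z^d}s(x+Pm)\chi_B(x+Pm).$$

Fix $x\in B$. Almost surely, exactly one $m$ satisfies $x+Pm-Z\in B^+$, and $\tilde s(x)$ is the expectation of $s(x+Pm)$ for this random $m$. We have $|Pm|\le|Z|+C$, and $m=0$ when $|Z|_\infty<\Delta$. By Lemma 1, (6) and the Cauchy–Schwarz inequality,

$$|\tilde s(x)-s(x)|\le CS(x)\,\mathbb E\big[e^{C|Z|};|Z|_\infty\ge\Delta\big]\le CS(x)e^{-E}.$$

The Fourier coefficients of $\tilde s$ are

$$c_\xi=P^{-d}\int_{R^d}s(u)\chi_B(u)e^{-i\xi^{\mathrm T}u}\,\mathrm du.$$

Choose $y\in Y$ with $\xi^{\mathrm T}y=-(1-\delta)\pi\|\xi\|_D$ and shift the integral to $R^d+iy$. The Gaussian decay of $\chi_B$ justifies the shift. Since $\int e^{C|u-x|}\chi_B(u)\mathrm du\le C$, we obtain

$$|c_\xi|\le CS(x)\exp\{\delta E-(1-\delta)\pi\|\xi\|_D\}.$$

Let $g_B$ be the partial Fourier sum over $\|\xi\|_D\le\rho_B$, which is real. Summing the omitted coefficients gives

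$$|s(x)-g_B(x)|\le CE^dS(x)\exp\{\delta E-(E-w_B)/2\},\qquad x\in B.$$

In both cases of the theorem, $\kappa|x|=o(E)$ on the kept cubes, and there are $O(E^d)$ of them. Therefore

$$\sum_B\int_B(s-g_B)^2f_Q\le e^{-(1-2\delta)E+o(E)}.$$

On the union $\mathcal R$ of the remaining cubes we have $w>E$, so

$$\int_{\mathcal R}s^2f_Q\le Ce^{-(1-\delta)E}\int_{\mathcal R}e^{\kappa|x|-\delta w(x)}\mathrm dx\le Ce^{-(1-\delta)E}.$$

Thus $\operatorname{dist}_Q^2(s,V)\le e^{-(1-3\delta)E}$ for large $E$, and $r(e^{-(1-3\delta)E})$ is at most (8). Taking $\delta$ small in terms of $\eta$ and using (7) proves the upper bound. □

### A.4 Proof of Theorem 1: the lower bound

Suppose that $V$ meets the requirement of the theorem with $\epsilon=e^{-(1+6\delta)E}$. Now tile $\mathcal S$ by the larger cubes $B^+$, and put $w_B=\sup_{B^+}w$. Keep the non-exceptional tiles with $w_B\le E$, and let $\Omega$ be the union of their inner cubes $B$.

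Let $\mathcal H$ be the complex $L^2$ space on $\Omega$ with weight $e^{-w_B}$ on $B$. This weight is at most $\omega$, so its total mass is bounded. Write $[\psi]$ for the distance in $\mathcal H$ from $\psi$ to the complex span of $V$. This is a seminorm, and $[\psi]\le C\sup_\Omega|\psi|$.

*Step 1: sigmoids.* Let $\|\beta\|_D=1$, and write $\beta=\theta_1-\theta_0$ with $\theta_0,\theta_1\in K$. Let $Q$ put masses $1-p$ and $p$ on $\theta_0$ and $\theta_1$. The posterior probability of $\theta_1$ is $\sigma(\beta^{\mathrm T}x-t)$, where

$$t=A(\theta_1)-A(\theta_0)-\log\{p/(1-p)\}.$$

If $v$ is the standardized indicator of $\theta_1$, then

$$T_Qv=\{\sigma(\beta^{\mathrm T}x-t)-p\}/\sqrt{p(1-p)}.$$

This function has norm at most one and is proportional to the score for $p$. Either requirement on $V$ therefore gives $\operatorname{dist}_Q^2(T_Qv,V)\le\epsilon$. Since $f_Q/\{p(1-p)\}\ge f(\cdot;\theta_0)+f(\cdot;\theta_1)$,

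$$\inf_{g\in V}\int\{\sigma(\beta^{\mathrm T}x-t)-g(x)\}^2\{f(x;\theta_0)+f(x;\theta_1)\}\,\mathrm dx\le\epsilon.\tag{9}$$

On $\Omega$, the weight in (9) is at least $e^{-o(E)}\omega$. With light tails, this holds because $f(x;\theta)\ge ce^{-C|x|}\omega(x)$ for all $\theta\in K$, and $|x|\le o(E)$. With $d=1$, it holds because $\theta_0,\theta_1$ are the end points of $K$, so that $e^{\theta x}\le e^{\theta_0x}+e^{\theta_1x}$.

Put $R:=\sup\{|\beta^{\mathrm T}x|:\beta\in D,\ x\in\Omega\}=O(E)$. We have shown in particular that

$$[\sigma(\beta^{\mathrm T}x-t)]\le\epsilon^{1/2}e^{o(E)}\qquad\text{for }\|\beta\|_D=1,\ |t|\le R+4\sqrt E.\tag{10}$$

No other property of $V$ is used below. With light tails, $R=o(E)$, so (10) involves only proportions with $\min(p,1-p)\ge e^{-o(E)}$. The argument therefore also proves the last assertion of the theorem.

*Step 2: plane waves.* For $\lambda\ge0$, define the entire functions

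$$\chi(u):=\int_{-R-2\sqrt E}^{R+2\sqrt E}\varphi(u-t)\,\mathrm dt,\qquad\psi(u):=e^{i\lambda u}\chi(u).$$

Apply the residue theorem to $\psi(z)/(1-e^{z-u})$ on the strip $|\operatorname{Im}z|\le\pi$. For real $u$ this gives

$$\psi(u)=\frac1{2\pi i}\int_{-\infty}^{\infty}\sigma(u-t)\{\psi(t+i\pi)-\psi(t-i\pi)\}\,\mathrm dt.\tag{11}$$

We have $|\psi(t\pm i\pi)|\le Ce^{\pi\lambda}\chi(t)$. The integral of $\chi$ over $|t|>R+4\sqrt E$ is at most $Ce^{-2E}$, and $1-\chi\le2e^{-2E}$ on $[-R,R]$.

Write any $\zeta\in R^d$ as $\lambda\beta$ with $\lambda=\|\zeta\|_D$ and $\|\beta\|_D=1$. Put $u=\beta^{\mathrm T}x$ in (11), and apply Minkowski's inequality and (10). Since $e^{-2E}\le\epsilon^{1/2}$,

$$[e^{i\zeta^{\mathrm T}x}]\le\epsilon^{1/2}\exp\{\pi\|\zeta\|_D+o(E)\}.\tag{12}$$

*Step 3: localization.* By Fourier inversion,

$$\chi_B(x)e^{i\xi^{\mathrm T}x}=(2\pi)^{-d}\int\hat\chi_B(\zeta)e^{i(\xi+\zeta)^{\mathrm T}x}\,\mathrm d\zeta.$$

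Moreover, $\pi\|\zeta\|_D\le y_0|\zeta|\le\tau^2|\zeta|^2/4+2\delta E$. Hence (6) and (12) give

$$[\chi_Be^{i\xi^{\mathrm T}x}]\le\epsilon^{1/2}\exp\{\pi\|\xi\|_D+2\delta E+o(E)\}.$$

Each point of $\Omega$ is at distance at least $\Delta$ from the boundary of its tile. So $|\chi_B-1_B|\le2de^{-2E}$ on $\Omega$.

*Step 4: dimension.* The functions

$$e_{B,\xi}:=\ell^{-d/2}e^{w_B/2}1_Be^{i\xi^{\mathrm T}x},\qquad\xi\in\frac{2\pi}\ell\mathbb Z^d,\quad\|\xi\|_D\le\frac{E-w_B}{2\pi},$$

are orthonormal in $\mathcal H$. By Step 3, uniformly,

$$[e_{B,\xi}]\le\epsilon^{1/2}e^{E/2+2\delta E+o(E)}+Ce^{-3E/2}\le e^{-\delta E+o(E)}.$$

The trace of the orthogonal projection onto the span of $V$ is at most $\dim V$. Therefore

$$\dim V\ge\sum_{B,\xi}\big(1-[e_{B,\xi}]^2\big)=(1-o(1))\,\#\{(B,\xi)\}.$$

Every non-exceptional tile that meets $\{w\le(1-\delta)E\}$ is kept when $E$ is large. An exceptional tile contributes $O(E)$ to $N$. The counting and oscillation bounds thus give

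$$\dim V\ge(1-o(1))(1-\delta)^dN((1-\delta)E).$$

Taking $\delta$ small and using (7) completes the proof. □

### A.5 Proof of Theorem 2

Translate so that $[a,b]=[-M,M]$ with $M=L/2$, and write $Q=Q_p$. The score is $s=U/F_Q$, where $U(z)=2e^{-M^2/2}\sinh(Mz)$. Let $g$ be its projection onto $V_r$, and put $\varrho=\|s-g\|_Q$. Then $\|g\|_Q\le C$.

Put $H=1$ for polynomials and $H=F_{Q_0}$ for eigenfunctions. In both cases $G:=Hg$ is entire. On the real line, $F_{Q_0}\le e^{M|x|}\le CF_Q$. It follows that $\|g\|_{Q_0}\le C$ and

$$\int G^2e^{-M|x|}\varphi\le C.\tag{13}$$

*Step 1: growth of $G$.* For $z=x+iy$ and $0<\rho<1$, Mehler's formula states that

$$\sum_j\rho^j\frac{|\mathrm{He}_j(z)|^2}{j!}=(1-\rho^2)^{-1/2}\exp\Big(\frac{\rho x^2}{1+\rho}+\frac{\rho y^2}{1-\rho}\Big).$$

Taking $1/\rho=1+(|y|+1)/\sqrt n$ gives

$$\sum_{j\le n}|\mathrm{He}_j(z)|^2/j!\le\exp\{x^2/2+2(|y|+1)\sqrt n\}.\tag{14}$$

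Fix $\delta>0$, put $n=\lceil(1+\delta)r\rceil$, and let $G_n$ be the Hermite expansion of $G$ through degree $n$. For polynomials, $G_n=G$. For eigenfunctions, $G=U_v$ as in (5) with the measure $Q_0$. By the singular value decomposition and Proposition 1,

$$\int v^2\mathrm dQ_0\le C/\lambda_r=\exp\{(1+o(1))r\log r\}.$$

The coefficient of $\mathrm{He}_j/\sqrt{j!}$ in $G$ has modulus at most $M^j\|v\|/\sqrt{j!}$. With (14), this shows that $G-G_n\to0$ in $L^2(\varphi)$ and locally uniformly in the plane. In particular, (13) holds for $G_n$.

The three-term recurrence gives $\int x^2G_n^2\varphi\le4(n+1)\int G_n^2\varphi$. Jensen's inequality, for the probability density proportional to $G_n^2\varphi$, then yields

$$\int G_n^2\varphi\le e^{2M\sqrt{n+1}}\int G_n^2e^{-M|x|}\varphi\le Ce^{2M\sqrt n}.$$

By (14), for each fixed $R$,

$$|G(z)|\le C_R\exp\{(|y|+1+M)\sqrt n\},\qquad|z|\le R.\tag{15}$$

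*Step 2: the pole of the score.* The function $F_Q$ vanishes at

$$z_0:=L^{-1}\big[\log\{(1-p)/p\}+i\pi\big],$$

and $U(z_0)\ne0$. Also $\operatorname{Re}H(z_0)>0$, since $\cos(\pi\theta/L)>0$ on $(-M,M)$. Define

$$W(z):=\{H(z)U(z)-F_Q(z)G(z)\}e^{i\sqrt nz}.$$

Then $|W(z_0)|=ce^{-\pi\sqrt n/L}$, with $c$ independent of $r$. On the real line $|W|=HF_Q|s-g|$, so $\int_{-R}^R|W|^2\le C_R\varrho^2$. On the upper semicircle of radius $R$, (15) gives $|W|\le C_Re^{(1+M)\sqrt n}$.

For $R>|z_0|$, consider the harmonic measure of the upper half disc at $z_0$. Its mass $\mu_R$ on the semicircle tends to zero as $R\to\infty$. On the diameter its density is bounded by the Poisson kernel of the half plane. Subharmonicity of $\log|W|$ and Jensen's inequality give

$$-\pi\sqrt n/L\le(1-\mu_R)\log\varrho+\mu_R(1+M)\sqrt n+C_R.$$

Let $r\to\infty$, then $R\to\infty$, then $\delta\to0$. We obtain $\liminf r^{-1/2}\log\varrho\ge-\pi/L$. Since $I(p)-I_{V_r}(p)=\varrho^2$, the theorem follows. □

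### A.6 Proof of Theorem 3

Take the components to be $f_a(x)=\varphi(x)$ and $f_b(x)=\varphi(x-L)$. For the odds $q=p/(1-p)$, define

$$J(q):=\int\frac{f_b^2}{f_a+qf_b},\qquad J_V(q):=\sup_{0\ne g\in V}\frac{(\int gf_b)^2}{\int g^2(f_a+qf_b)},$$

where functions equal almost everywhere are identified. The score $s$ satisfies $f_b/f_{Q_p}=1+(1-p)s$. Hence

$$\frac{J(q)}{1-p}=1+(1-p)^2I(p),\qquad\frac{J_V(q)}{1-p}=1+(1-p)^2I_V(p).$$

Since $I_V\le I$, we have $I_V/I\le J_V/J\le1$.

*The bound for every $V$.* Diagonalize the forms $\int g^2f_a$ and $\int g^2f_b$ simultaneously on $V$. This gives

$$J_V(q)=\sum_{l=0}^r\frac{c_l}{q+q_l},\qquad c_l\ge0,\quad q_l>0.$$

Consider the odds with $\log(1/q)=(1/2+\alpha)L^2$, where $1/4\le\alpha\le3/4$. Substituting $x=(1+\alpha)L+u/L$ gives

$$J(q)=\frac{\exp\{(1/2+\alpha-\alpha^2/2)L^2\}}{L\sqrt{2\pi}}\int\sigma(u)e^{-\alpha u-u^2/(2L^2)}\,\mathrm du.\tag{16}$$

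The integral lies between two positive absolute constants. The exponent in front has derivative $1-\alpha\in[1/4,3/4]$ with respect to $\log(1/q)$.

These values of $\log q$ fill an interval of length $L^2/2$. It contains an open subinterval of length $2\nu:=L^2/\{2(r+2)\}$ that contains no $\log q_l$. Let $\log q$ be its midpoint. Separating the terms with $q_l\ge qe^\nu$ from those with $q_l\le qe^{-\nu}$, and then using $J_V\le J$ and (16), we get

$$J_V(q)\le2J_V(qe^\nu)+2e^{-\nu}J_V(qe^{-\nu})\le Ce^{-\nu/4}J(q).$$

This is the first assertion.

*The construction.* Divide $[-L-T,2L+T]$ into equal intervals of length at most $\delta/L$, and let $V$ be spanned by $1$ and their indicators. By symmetry, assume $p\le1/2$.

The posterior probability $\psi=pf_b/f_{Q_p}$ is affine in the score, and $\log\psi$ is $L$-Lipschitz. On each interval, $\psi$ therefore differs from its infimum by at most $\delta\psi$.

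The probability density proportional to $\psi^2f_{Q_p}=p\psi f_b$ has an increasing ratio to $\varphi(x-L)$ and a decreasing ratio to $\varphi(x-2L)$. It lies stochastically between these two densities, so its mass outside $[L-T,2L+T]$ is at most $2e^{-T^2/2}$. Thus

$$1-\frac{I_V(p)}{I(p)}\le(\delta^2+2e^{-T^2/2})\frac{\|\psi\|_{Q_p}^2}{\operatorname{Var}(\psi)}=(\delta^2+2e^{-T^2/2})\Big(1+\frac1{(1-p)^2I(p)}\Big).$$

Finally, $I(p)\ge(\int|f_b-f_a|)^2\ge c$ for $L\ge1$. So $\delta$ and $T$ can be chosen in terms of $\epsilon$ alone, and $\lceil(3L+2T)L/\delta\rceil\le C_\epsilon L^2$ intervals suffice. □
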